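Claude

*Autonomous unpublished manuscript*

УДК 519.85
MSC 47J20, 49J40, 90C33

# ON THE EXACT ASYMPTOTIC LAST-ITERATE CONSTANT FOR THE EXTRAGRADIENT ALGORITHM

**Abstract.** We consider the extragradient algorithm with a constant step $\lambda<1/L$ for solvable monotone $L$-Lipschitz variational inequalities, started within distance $D$ of a solution. The worst-case squared residual of its $N$-th iterate is proved to be $(1+o(1))D^2/(e\lambda^2N)$. Plane rotations give the lower bound, and no nonlinear or constrained problem lags behind this bound by more than $O(\ln N/(1-\lambda^2L^2))$ iterations. With the best constant step for a given $N$, the factor $2$ in the known estimate $2LD/\sqrt{N+1}$ can be lowered asymptotically to $e^{-1/2}$ and no further.

**Keywords:** variational inequality, monotone operator, extragradient algorithm, descent property, lower bound, exact constant.

## 1. Introduction

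Saddle-point problems, many equilibrium models and the optimality systems of convex programming can be written as variational inequalities with monotone operators [1]. The standard explicit method for them is Korpelevich's extragradient algorithm [2]. The rate of its averaged iterates has been known since [3], while estimates for the last iterate are recent.

Golowich et al. [4] showed on bilinear problems that, with a constant step, the worst-case residual of the last iterate cannot decrease faster than $N^{-1/2}$. Upper bounds of this order for monotone Lipschitz operators were proved in [5] for equations and in [6] for variational inequalities; see also the survey [7]. Kovalenko and Goncharenko [8] derived such a bound for equations, for every step $\lambda<1/L$, from a descent inequality that does not involve solutions. The same Lyapunov function is studied in [9]. Faster rates have been obtained by changing the algorithm, through anchoring [10] or varying steps [11].

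These results settle the order of convergence but not the constant. For the proximal point method the constant is known: Gu and Yang [12] found the exact worst case, which is a rotation of the plane. The extragradient step approximates the proximal step [3, 13]. However, it need not be nonexpansive [5], and the bound on its error has the same order as the terms that determine the constant.

Our aim is to find how far the estimate of [8] can be improved. We compute the limit imposed by rotations and prove that it is attained asymptotically, with or without constraints. The rotations themselves are classical examples. The new result is that no other problem is asymptotically worse.

## 2. Preliminaries and problem statement

In a real Hilbert space $H$ we study the problem
$$\text{find } x\in C:\quad \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$
Our standing assumptions are:

- $C\subseteq H$ is nonempty, closed and convex;
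- $A:C\to H$ is monotone and $L$-Lipschitz;
- the initial point $x_0\in C$ satisfies $\|x_0-z\|\le D$ for some solution $z$ of (1).

With $P_C$ denoting the metric projection, the extragradient algorithm is
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n). \tag{2}$$

Let $N_C(x)$ be the normal cone of $C$ at $x$. We measure accuracy by the tangent residual [6]
$$r(x)=\min\{\|Ax+\nu\|:\ \nu\in N_C(x)\}.$$
It equals $\|Ax\|$ when $C=H$. It also dominates the natural residual $\lambda^{-1}\|x-P_C(x-\lambda Ax)\|$, because $x=P_C(x+\lambda\nu)$ for $\nu\in N_C(x)$. Our lower bounds are unconstrained, so the results hold for either residual.

Put
$$\theta=\lambda L,\qquad \delta=1-\theta^2 .$$
For $\theta<1$, the descent property [8, Theorem 1] states that the quantity
$$W_n=\|x_{n+1}-x_n\|^2+\|x_{n+1}-y_n\|^2+2\lambda\langle Ax_n-Ay_n,x_n-x_{n+1}\rangle$$
satisfies $W_{n+1}\le W_n-\delta\|y_n-x_{n+1}\|^2$. For $C=H$ it leads to [8, Theorem 3]
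$$\|Ax_N\|^2\le\frac{D^2}{\delta\lambda^2(N+1)}. \tag{3}$$
The best step in (3) is $\lambda=1/(\sqrt2L)$, which gives
$$\|Ax_N\|\le\frac{2LD}{\sqrt{N+1}}. \tag{4}$$
For general $C$, an estimate of the form (3) with a larger numerical factor is proved in [6].

Fix $L$, $D$ and $\lambda$. Let $\mathcal R_N(\lambda)$ be the supremum of $r(x_N)$ over all problems satisfying our assumptions. For $\varepsilon>0$, let $\mathcal N(\varepsilon)$ be the least integer $N\ge1$ such that $\mathcal R_n(\lambda)\le\varepsilon$ for all $n\ge N$, and put
$$T=\frac{D^2}{e\lambda^2\varepsilon^2}.$$
Estimate (3) asks for about $eT/\delta$ iterations. For $\theta<1$ and $\varepsilon\le LD/\sqrt e$ we will prove (Theorems 1 and 3) that
$$\max\Big\{T,\ \frac{\ln(e\theta^2T)}{\delta}\Big\}<\mathcal N(\varepsilon)\le T+K\,\frac{\ln(T+2)}{\delta}.$$
The asymptotically exact versions of (3) and (4) follow (Theorem 4).

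Throughout, $K$ denotes positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute. We do not compute them.

## 3. A lower bound for monotone operator equations

Identify $\mathbb R^2$ with $\mathbb C$ and take $C=H=\mathbb C$. Let $Ax=i\omega x$ with $0<\omega\le L$, and let $|x_0|=D$. This is the operator of a bilinear saddle-point problem, as in [4, 12]. Algorithm (2) becomes $x_{n+1}=(1-i\lambda\omega-\lambda^2\omega^2)x_n$. Hence
$$\lambda^2\|Ax_N\|^2=s\,\varphi(s)^ND^2,\qquad s=\lambda^2\omega^2,\quad\varphi(s)=1-s+s^2. \tag{5}$$
Note that $\varphi(s)>e^{-s}$ for $s>0$, and that $\varphi(s)=\varphi(1-s)$.

Suppose that $\theta<1$ and $\varepsilon\le LD/\sqrt e$, that is, $\theta^2T\ge1$. The slow rotation $s=1/T$ gives
$$\lambda^2\|Ax_N\|^2>\frac{D^2}{T}e^{-N/T}\ge\lambda^2\varepsilon^2\qquad\text{for }1\le N\le T.$$
The fast rotation $s=\theta^2$ has $\varphi(s)=\varphi(\delta)$ and gives
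$$\lambda^2\|Ax_N\|^2>\theta^2e^{-N\delta}D^2\ge\lambda^2\varepsilon^2\qquad\text{for }1\le N\le\frac{\ln(e\theta^2T)}{\delta}.$$

Now let $\lambda>0$ and $N\ge1$ be arbitrary. If $\theta\le1$, the choice $\omega=L/\sqrt N$ in (5) gives $\|Ax_N\|^2\ge L^2D^2/(eN)$. If $\theta\ge1$, the choice $\omega=L$ gives $\|Ax_N\|\ge LD$. We have proved the following.

**Theorem 1.** *If $\lambda\in(0,1/L)$ and $0<\varepsilon\le LD/\sqrt e$, then*
$$\mathcal N(\varepsilon)>\max\Big\{T,\ \frac{\ln(e\theta^2T)}{\delta}\Big\}.$$
*Moreover, $\mathcal R_N(\lambda)\ge LD/\sqrt{eN}$ for all $\lambda>0$ and $N\ge1$. Both bounds hold already for linear equations in $\mathbb R^2$.*

**Remark 1.** The rotation with $\omega=L/\sqrt N$ gives $\|Ax_N\|\ge LD/\sqrt{eN}$ also for variable steps $\lambda_n\in(0,1/L]$, even if they are chosen adaptively. Indeed, each iteration multiplies $\|Ax_n\|^2$ by at least $e^{-1/N}$.

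**Remark 2.** The fast rotation turns the descent property of [8] into an equality. Its coefficient $\delta$ therefore cannot be increased, and an improvement of (3) needs a different argument.

## 4. Consequences of the descent property for monotone variational inequalities

Let $\theta<1$. We replace $A$ by $\lambda A$ and move the origin to $z$. The step is then $1$, the operator is $\theta$-Lipschitz, and $0$ solves (1). Put
$$p_n=x_n-y_n,\qquad d_n=x_n-x_{n+1},\qquad a_n=y_n-x_{n+1}=d_n-p_n,\qquad R_n=\|x_n\|^2.$$
The two projections in (2) mean that
$$p_n-Ax_n\in N_C(y_n),\qquad \nu_{n+1}:=d_n-Ay_n\in N_C(x_{n+1}). \tag{6}$$
In particular,
$$\langle Ax_n,a_n\rangle\le\langle p_n,a_n\rangle. \tag{7}$$
For $n\ge1$ let
$$t_n=Ax_n+\nu_n,\qquad V_n=\|t_n\|^2.$$
In the original scaling, $\lambda^2r(x_n)^2\le V_n$. Also $t_{n+1}-d_n=Ax_{n+1}-Ay_n$, so $\|t_{n+1}-d_n\|\le\theta\|a_n\|$.

We first write the descent property in the form that we need; compare [6, 8, 9]. By monotonicity,
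$$W_n\ge\|d_n\|^2+\|a_n\|^2+2\langle t_{n+1}-d_n,d_n\rangle\ge V_{n+1}+\delta\|a_n\|^2 .$$
For $n\ge1$, relations (6) give $\langle Ax_n,p_n\rangle\le\langle t_n,p_n\rangle$ and $\langle Ay_n,d_n\rangle\ge\|d_n\|^2$. Together with (7), this yields
$$W_n\le\|a_n\|^2-\|d_n\|^2+2\langle t_n,p_n\rangle+2\langle p_n,a_n\rangle=V_n-\|t_n-p_n\|^2 .$$
Thus $(V_n)$ and $(W_n)$ interlace, and
$$V_n-V_{n+1}\ge\|t_n-p_n\|^2+\delta\|a_n\|^2,\qquad n\ge1. \tag{8}$$

Next we recall the usual distance estimate. From $\langle\nu_{n+1},x_{n+1}\rangle\ge0$, $\langle Ay_n,y_n\rangle\ge0$ and (7),
$$\langle d_n,x_{n+1}\rangle\ge-\langle Ay_n,a_n\rangle\ge-\langle p_n,a_n\rangle-\theta\|p_n\|\|a_n\|.$$
Therefore
$$R_n-R_{n+1}=\|d_n\|^2+2\langle d_n,x_{n+1}\rangle\ge(\|p_n\|-\|a_n\|)^2. \tag{9}$$
Since $0=P_C(0-A0)$, we have $\|y_0\|\le2D$. Hence $\|d_0\|\le2D$, $\|a_0\|\le3D$ and $V_1\le25D^2$.

By the triangle inequality, $\|t_n\|\le\big|\|p_n\|-\|a_n\|\big|+\|t_n-p_n\|+\|a_n\|$. Using (8), (9) and the Cauchy–Schwarz inequality, we get
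$$\sqrt{V_n}\le\sqrt{R_n-R_{n+1}}+\sqrt{(1+1/\delta)(V_n-V_{n+1})}.$$
Let $k\le n<l$ and $V_l>0$. Divide by $\sqrt{V_n}$ and use $V_n\ge V_l$ and $1-V_{n+1}/V_n\le\ln(V_n/V_{n+1})$. Minkowski's inequality over these $n$ gives our first lemma.

**Lemma 1.** *Let $\theta<1$. The sequences $(R_n)$ and $(V_n)$ are nonincreasing, and $V_1\le25D^2$. If $1\le k\le l$ and $V_l>0$, then*
$$\sqrt{l-k}\le\sqrt{\frac{R_k-R_l}{V_l}}+\sqrt{\Big(1+\frac1\delta\Big)\ln\frac{V_k}{V_l}}. \tag{10}$$

Following [13], we now regard (2) as an inexact proximal point method with the defect
$$\sigma_n=\langle\nu_{n+1},x_{n+1}-y_n\rangle\ge0 .$$
For every $w\in C$ we have $\langle\nu_{n+1},y_n-w\rangle\ge-\sigma_n$. Hence, for $n,k\ge0$ and $j\ge1$,
$$\langle d_n,y_n\rangle\ge-\sigma_n,\qquad\langle d_n-d_k,y_n-y_k\rangle\ge-\sigma_n-\sigma_k, \tag{11}$$
$$\langle d_n-t_j,y_n-x_j\rangle\ge-\sigma_n. \tag{12}$$

The standard bound on $\sigma_n$ is of order $\|p_n\|^2$, which is too large for our purpose. We show that $\sigma_n$ is controlled by the *decrease* of $V_n$. Fix $n\ge2$ and put
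$$E_n=(V_{n-1}-V_{n+2})/\delta .$$
By (8), neighbouring vectors in the list
$$t_{n-1},\ p_{n-1},\ d_{n-1},\ t_n,\ p_n,\ d_n,\ t_{n+1},\ p_{n+1},\ d_{n+1},\ t_{n+2}$$
differ by at most $\sqrt{E_n}$. So any two vectors $f,g$ of the list satisfy
$$\|f-g\|\le9\sqrt{E_n},\qquad 2\langle f,g\rangle=\|f\|^2+\|g\|^2+O(E_n). \tag{13}$$

We use monotonicity at the auxiliary point $w=(x_{n-1}+y_n)/2\in C$:
$$\langle Aw-t_j,w-x_j\rangle\ge\langle\nu_j,x_j-w\rangle .$$
The right side is nonnegative for $j=n-1$ and is at least $\sigma_n/2$ for $j=n+1$. Since $2(w-x_{n\pm1})=a_n\pm(d_{n-1}+d_n)$, adding these two inequalities gives
$$\sigma_n\le\langle t_{n-1}-t_{n+1},d_{n-1}+d_n\rangle+\langle2Aw-t_{n-1}-t_{n+1},a_n\rangle .$$
By (13), the first term is $V_{n-1}-V_{n+1}+O(E_n)=O(E_n)$. For the second term, note that $w-x_n=(d_{n-1}-p_n)/2$. The Lipschitz condition and (7) then give $\langle Aw,a_n\rangle\le\langle p_n,a_n\rangle+KE_n$. By (13) the second term is also at most $KE_n$. Hence $\sigma_n\le KE_n$.

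Now take $j=n$ and $j=n+2$ in (12). We have $y_n-x_n=-p_n$ and $y_n-x_{n+2}=d_n+d_{n+1}-p_n$, so (13) gives
$$V_{n+2}-KE_n\le\|d_n\|^2\le V_n+KE_n .$$

Finally, (6) and monotonicity imply
$$\langle p_n,y_n-x_{n+2}\rangle\ge\langle Ax_n,x_n-x_{n+2}\rangle-\langle Ax_n,p_n\rangle\ge\langle t_{n+2},d_n+d_{n+1}\rangle-\langle t_n,p_n\rangle .$$
Expanding both ends by (13), we find
$$\|p_n\|^2\ge2V_{n+2}-V_n-KE_n\ge V_n-KE_n .$$
Consequently $2\langle d_n,a_n\rangle=\|d_n\|^2-\|p_n\|^2+\|a_n\|^2\le KE_n$. We collect these estimates.

**Lemma 2.** *There is an absolute constant $K_0$ such that, for $\theta<1$ and all $n\ge2$,*
$$\max\Big\{\sigma_n,\ \|a_n\|^2,\ \langle d_n,a_n\rangle,\ \big|\|d_n\|^2-V_n\big|\Big\}\le K_0E_n .$$

## 5. A perturbed estimate for the proximal point method

For proximal point iterates $u_n$ of a maximal monotone operator with a zero at the origin, Gu and Yang [12] proved the exact bound
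$$\|u_{M-1}-u_M\|^2\le\Big(1-\frac1M\Big)^{M-1}\frac{\|u_0\|^2}{M}.$$
We need a version that tolerates errors. The errors in Lemma 2 can add up to the size of the squared residual itself, so most of them must enter with small weights. We achieve this by using monotonicity between all pairs of iterates.

**Theorem 2.** *Let $M\ge3$, and let $u_0,\dots,u_M$ and $\alpha_1,\dots,\alpha_M$ be vectors in $H$. Put $h_n=u_{n-1}-u_n$ and $w_n=u_n+\alpha_n$. Suppose that numbers $c_n\ge0$ satisfy, for $1\le n,k\le M$,*
$$\langle h_n,w_n\rangle\ge-c_n,\qquad\langle h_n-h_k,w_n-w_k\rangle\ge-c_n-c_k, \tag{14}$$
$$\|\alpha_n\|^2\le c_n,\qquad\langle h_n,\alpha_n\rangle\le c_n,\qquad\|u_n\|\le\|u_0\|. \tag{15}$$
*Then*
$$\|h_M\|^2\le\frac{\|u_0\|^2}{e(M-2)}+K\Gamma,\qquad\text{where}\quad\Gamma=\sum_{n=1}^{M-1}\frac{c_n}{M-n}+c_M\ln M .$$

*Proof.* Let $q=1-1/M$ and $\beta=1/(M-1)$, so that $1/q=1+\beta=\beta M$. Define
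$$\mu_n=(M-n)q^n,\qquad\gamma_n=\beta nq^n\qquad(0\le n\le M),$$
$$\rho_1=1,\qquad\rho_n=\beta(n-2)q^{n-1}\qquad(2\le n\le M).$$
Direct substitution shows that, for $1\le n\le M$,
$$\begin{gathered}\gamma_n=\mu_{n-1}-(1+2\beta)\mu_n,\qquad\gamma_n-\gamma_{n-1}=\beta^2\mu_n,\\ \rho_1=\gamma_1+\beta\mu_1,\qquad\rho_n=\gamma_n+\beta(\mu_n-\mu_{n-1})\quad(n\ge2).\end{gathered} \tag{16}$$
Also $\mu_0=M$, $\mu_M=\gamma_0=0$, $\gamma_M=q^{M-1}$ and $q^M\le1/e\le q^{M-1}$.

*Step 1. The multipliers.* Let $\mathbf 1_j\in\mathbb R^M$ be the indicator vector of $\{j,\dots,M\}$, and let
$$G=\operatorname{diag}(\mu_1/q,\dots,\mu_M/q)+\sum_{j=1}^M\rho_j\mathbf 1_j\mathbf 1_j^{\top}.$$
We claim that $\Lambda=G^{-1}$ exists, has nonpositive off-diagonal entries and nonnegative row sums, and satisfies
$$\Lambda_{nn}\le\frac e{M-n}\quad(n<M),\qquad\Lambda_{MM}\le2e .$$
The sign pattern is a known property of ultrametric matrices [14, 15]; we include the short argument.

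The diagonal part together with the term $j=M$ is a positive diagonal matrix, and its inverse has all the claimed properties. Add the terms $j=M-1,\dots,1$ one at a time. Before term $j$ is added, the current inverse $\Lambda'$ has no entries linking $\{j,\dots,M\}$ to the other indices. So $v=\Lambda'\mathbf 1_j\ge0$ consists of the row sums on this block and zeros elsewhere. The new inverse is
$$\Lambda'-\frac{\rho_jvv^{\top}}{1+\rho_j\mathbf 1_j^{\top}v}.$$
No entry increases, and the row sums on the block are divided by $1+\rho_j\mathbf 1_j^{\top}v$. This proves the claim.

Put $\psi_n=\sum_k\Lambda_{nk}h_k$ and let $s_n$ be the row sums of $\Lambda$. By (14),
$$\begin{aligned}\sum_n\langle\psi_n,w_n\rangle&=\sum_ns_n\langle h_n,w_n\rangle+\sum_{n<k}|\Lambda_{nk}|\langle h_n-h_k,w_n-w_k\rangle\\&\ge-\sum_n\Lambda_{nn}c_n\ge-2e\Gamma.\end{aligned} \tag{17}$$

*Step 2. An identity.* Let $\Psi_n=\sum_{k\ge n}\psi_k$. The equation $h=G\psi$ reads
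$$h_n=\frac{\mu_n}q\psi_n+\sum_{j\le n}\rho_j\Psi_j. \tag{18}$$
Define
$$Z_{M+1}=-h_M/\gamma_M,\qquad Z_n=Z_{n+1}+\Psi_n,\qquad\zeta_n=\psi_n+\beta Z_n,\qquad\pi_n=\langle\Psi_n,Z_n\rangle .$$
For $n<M$ we have $\psi_n=\Psi_n-\Psi_{n+1}$ and $\langle\psi_n,Z_n\rangle=\pi_n-\pi_{n+1}-\langle\Psi_n,\Psi_{n+1}\rangle$. Hence
$$\|\zeta_n\|^2-\frac2q\langle\Psi_n,\psi_n\rangle=\|\Psi_{n+1}\|^2-(1+2\beta)\|\Psi_n\|^2+2\beta(\pi_n-\pi_{n+1})+\beta^2\|Z_n\|^2 .$$
Multiply by $\mu_n$ and sum over $n<M$. Summation by parts, with (16) and $2\pi_n=\|\Psi_n\|^2+\|Z_n\|^2-\|Z_{n+1}\|^2$, gives
$$\sum_{n<M}\mu_n\|\zeta_n\|^2-2\sum_{n<M}\frac{\mu_n}q\langle\Psi_n,\psi_n\rangle=2\sum_{n\le M}\rho_n\pi_n-M\|\Psi_1\|^2+\frac{\|h_M\|^2}{\gamma_M}.$$
On the other hand, (18) and $\sum_{n\ge j}\Psi_n=Z_j-Z_{M+1}$ give
$$\sum_n\langle\Psi_n,h_n\rangle=\sum_{n<M}\frac{\mu_n}q\langle\Psi_n,\psi_n\rangle+\sum_{n\le M}\rho_n\pi_n+\frac{\|h_M\|^2}{\gamma_M}.$$
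Also $\sum_n\langle\psi_n,u_n\rangle=\langle\Psi_1,u_0\rangle-\sum_n\langle\Psi_n,h_n\rangle$. These three equalities combine to
$$2\sum_n\langle\psi_n,u_n\rangle=\frac{\|u_0\|^2}M-\frac{\|h_M\|^2}{\gamma_M}-Q,$$
where
$$Q=\sum_{n<M}\mu_n\|\zeta_n\|^2+\frac{\|M\Psi_1-u_0\|^2}M .$$
In view of (17),
$$\frac{\|h_M\|^2}{\gamma_M}+Q\le\frac{\|u_0\|^2}M+4e\Gamma+2\sum_n\langle\psi_n,\alpha_n\rangle. \tag{19}$$

*Step 3. The error term.* We show that, for $n<M$, the vector $\psi_n$ is close to a positive multiple of $h_n$. Summation by parts and (16) give
$$\beta\sum_{j\le n}\mu_j\zeta_j=\sum_{j\le n}\rho_j\Psi_j+\gamma_nZ_{n+1}-\beta\mu_n\Psi_{n+1}.$$
Since $\zeta_n=\psi_n/q+\beta\Psi_{n+1}+\beta Z_{n+1}$, it follows from (18) that
$$h_n=q^{n-1}(M\psi_n+\Psi_{n+1})+f_n,\qquad f_n=\beta\sum_{j\le n}\mu_j\zeta_j-nq^n\zeta_n. \tag{20}$$
We have $\beta^2\sum_{j\ge1}\mu_j=\gamma_M\le1$. The Cauchy–Schwarz inequality therefore gives $\|f_n\|\le\sqrt Q+M\|\zeta_n\|$, and so
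$$\sum_{n<M}(M-n)\|f_n\|^2\le7M^2Q. \tag{21}$$

The first term on the right of (20) equals $Mq^{n-1}\Psi_n-Mq^n\Psi_{n+1}$. Summing (20), we obtain
$$Mq^n\Psi_{n+1}=u_n+(M\Psi_1-u_0)+\sum_{j\le n}f_j .$$
Put $\ell_n=\sum_{j=1}^n1/(M-j)\ge1/M$. By (15), (21) and the definition of $Q$,
$$\|\Psi_{n+1}\|^2\le K\Big(\frac{\|u_0\|^2}{M^2}+\ell_nQ\Big). \tag{22}$$

Let $Q'=Q+\|u_0\|^2/M^2$, and for $n<M$ let
$$\chi_n=\psi_n-\frac{h_n}{Mq^{n-1}}=-\frac{\Psi_{n+1}+q^{1-n}f_n}M .$$
Note that $(M-n)\ell_n\le M$, $\ell_{M-1}\le2\ln M$ and $\psi_M=\Psi_M$. Hence (21) and (22) imply
$$\sum_{n<M}(M-n)\|\chi_n\|^2\le KQ',\qquad\|\psi_M\|^2\le KQ'\ln M .$$
Using (15) and the Cauchy–Schwarz inequality, we get
$$\begin{aligned}2\sum_n\langle\psi_n,\alpha_n\rangle&\le\frac{2e}M\sum_{n<M}c_n+2\sum_{n<M}\|\chi_n\|\sqrt{c_n}+2\|\psi_M\|\sqrt{c_M}\\&\le2e\Gamma+K\sqrt{Q'\Gamma}\le Q'+K\Gamma .\end{aligned}$$
After substitution in (19), the term $Q$ cancels:
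$$\|h_M\|^2\le\gamma_M\frac{M+1}{M^2}\|u_0\|^2+K\Gamma .$$
It remains to note that $\gamma_M\le M/(e(M-1))$ and $(M+1)(M-2)\le M(M-1)$. $\square$

**Remark 3.** Step 2 is a sum-of-squares certificate of the kind behind [12], applied backwards in time to the auxiliary sequence $(Z_n)$. Time reversal is used for a different purpose in the duality theory of [16].

**Remark 4.** The logarithm in Theorem 2 is necessary. Let $k=\lfloor\log_4(M/2)\rfloor$ and $H=\mathbb C^{k+1}$. In coordinate $j$ impose $h_n=i\omega_jw_n$, that is,
$$u_n=\frac{u_{n-1}-i\omega_j\alpha_n}{1+i\omega_j}.$$
All inner products in (14) then vanish. In coordinate $0$ take $u_0=1$, $\omega_0^2=\beta$ and $\alpha_n=0$. There $|u_n|^2=q^n$ and $|h_M|^2\ge1/(eM)$.

In coordinate $j\ge1$ take $u_0=0$ and $\omega_j=2^{-j}$. Let $\alpha_n=0$ outside the window $M-2\cdot4^j<n\le M-4^j$. Inside it take $|\alpha_n|=1/(2M)$, with the phase that maximizes $|u_n|$. In this coordinate
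$$|u_n|\le\frac{2^j}{2M},\qquad|h_n|\le\frac1M,\qquad|h_M|\ge\frac{(1+4^{-j})^{-4^j}}{2M}\ge\frac1{2eM}.$$
The windows are disjoint, and the coordinates $j\ge1$ add less than $1/M$ to $\|u_n\|^2$. So (15) holds with $c_n=M^{-2}$, while
$$\|h_M\|^2\ge\frac1{eM}+\frac k{4e^2M^2}.$$
The excess is of order $M^{-2}\ln M$, which is the order of $\Gamma$.

## 6. The exact last-iterate constant for monotone variational inequalities

We return to the notation of Section 4 and put $\eta=\lambda\varepsilon$, so that $T=D^2/(e\eta^2)$. Suppose that $V_N>\eta^2$ for some $N\ge1$. Then $25eT>1$ by Lemma 1. We bound $N$ by splitting the run into two parts.

Let $m$ be the first index in $\{1,\dots,N\}$ with $V_m\le2e\eta^2$, and let $m=N$ if there is none. If $m\ge2$, then $V_{m-1}>2e\eta^2$. Squaring (10) with $k=1$ and $l=m-1$ gives
$$m\le2+\frac{D^2-R_m}{e\eta^2}+\frac4\delta\ln(25eT). \tag{23}$$
This also holds for $m=1$.

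For the remaining number of iterations $N'=N-m$, we claim that
$$N'\le\frac{R_m}{e\eta^2}+K\frac{\ln(T+2)}\delta. \tag{24}$$
We may assume that $N'>100/\delta$. The numbers $v_j=V_{m+j}$, $0\le j\le N'$, then lie in $(\eta^2,2e\eta^2]$. Squaring (10) with $k=m$ and $l=N$ gives $N'\le2eT+7/\delta$, and hence $N'\le6T$.

Theorem 2 gives large weights to the last errors, so we choose an end point that is not preceded by a sharp drop of $V_n$. Let $J$ maximize $jv_j$ over $0\le j\le N'$. Then
$$Jv_J>N'\eta^2,\qquad18<\frac{N'}{2e}<J\le6T. \tag{25}$$
For $0\le j\le J$ we have $v_J\ge jv_j/J$, and therefore
$$v_j-v_J\le2e\eta^2\,\frac{J-j}J. \tag{26}$$

Apply Theorem 2 with $M=J-2$ and
$$u_n=x_{m+n+1},\qquad\alpha_n=a_{m+n},\qquad c_n=K_0E_{m+n}=\frac{K_0}\delta(v_{n-1}-v_{n+2}).$$
Then $h_n=d_{m+n}$ and $w_n=y_{m+n}$. Conditions (14) and (15) follow from (11) and Lemmas 1 and 2. By (26), for $1\le k\le M$,
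$$\sum_{n=k}^Mc_n\le\frac{3K_0}\delta(v_{k-1}-v_J)\le\kappa\,(M-k+1),\qquad\kappa=\frac{18eK_0\eta^2}{\delta J}.$$
In particular $c_M\le\kappa$. Summation by parts gives
$$\sum_{n=1}^M\frac{c_n}{M-n+1}\le\kappa\sum_{j=1}^M\frac1j,$$
so $\Gamma\le K\eta^2\ln J/(\delta J)$. By Lemma 2 and Theorem 2,
$$v_J\le V_{m+M}\le\|h_M\|^2+c_M\le\frac{R_m}{e(J-4)}+K\frac{\eta^2\ln J}{\delta J}.$$
Multiplying by $J-4$ and using $v_J\le2e\eta^2$, we obtain
$$Jv_J\le\frac{R_m}e+K\frac{\eta^2\ln J}\delta .$$
Together with (25), this proves (24).

When (23) and (24) are added, $R_m$ cancels and we get $N\le T+K\ln(T+2)/\delta$. Since $r(x_N)>\varepsilon$ implies $V_N>\eta^2$, we arrive at the main estimate.

**Theorem 3.** *There is an absolute constant $K_1$ such that, under the assumptions of Section 2, for all $\lambda\in(0,1/L)$ and $\varepsilon>0$,*
$$\mathcal N(\varepsilon)\le T+K_1\frac{\ln(T+2)}{1-\lambda^2L^2},\qquad T=\frac{D^2}{e\lambda^2\varepsilon^2}.$$

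To pass from iteration counts to residuals, apply Theorem 3 with $T=N-K_1\ln(N+2)/\delta$ and use (5) with $s=1/N$. To optimize the step, take $\delta=\sqrt{\ln N/N}$ and compare with Theorem 1. This gives the asymptotically exact versions of (3) and (4).

**Theorem 4.** *Let the assumptions of Section 2 hold. If $\lambda\in(0,1/L)$, $N\ge(\lambda L)^{-2}$ and $N>K_1\ln(N+2)/\delta$, then*
$$\frac{D^2}{e\lambda^2N}\le\mathcal R_N(\lambda)^2\le\frac{D^2}{e\lambda^2\big(N-K_1\ln(N+2)/\delta\big)}.$$
*In particular, $N\lambda^2\mathcal R_N(\lambda)^2/D^2\to1/e$ for every fixed $\lambda\in(0,1/L)$. Moreover, as $N\to\infty$,*
$$\frac{LD}{\sqrt{eN}}\le\inf_{\lambda>0}\mathcal R_N(\lambda)\le\frac{LD}{\sqrt{eN}}\Big(1+O\Big(\sqrt{\tfrac{\ln N}N}\Big)\Big).$$

**Remark 5.** Estimate (4) asks for about $4L^2D^2/\varepsilon^2$ iterations. The true worst-case number with the best constant step is asymptotically $4e\approx10.9$ times smaller. The step $1/(\sqrt2L)$ suggested by (3) needs asymptotically twice as many iterations as the best one.

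**Remark 6.** Theorems 1 and 3 show that $\mathcal N(\varepsilon)$ has order $T+\ln(T+2)/\delta$, uniformly in $\theta\in(0,1)$ and $\varepsilon\le LD/\sqrt e$. In this range the leading constant is exact whenever one term dominates. As $T\to\infty$,
$$\mathcal N(\varepsilon)\sim T\quad\text{if }\frac{\delta T}{\ln T}\to\infty,\qquad\qquad\mathcal N(\varepsilon)\sim\frac{\ln T}\delta\quad\text{if }\frac{\delta T}{\ln T}\to0 .$$
For the upper bound in the second case, use (10) with $k=1$ and $l=N$. It shows that $V_N>\eta^2$ implies $\sqrt{N-1}\le\sqrt{eT}+\sqrt{(1+1/\delta)\ln(25eT)}$.

## 7. Conclusions

We have determined how far the last-iterate estimate derived from the descent property in [8] can be improved asymptotically. For every fixed step $\lambda<1/L$, the factor $1/(1-\lambda^2L^2)$ in (3) can be replaced by $1/e+o(1)$ and by no smaller constant. The same holds for solvable monotone Lipschitz variational inequalities on arbitrary closed convex sets. The quantity $1-\lambda^2L^2$ affects only an additive logarithmic number of iterations.

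Two finer questions remain open. We do not know whether $\mathcal N(\varepsilon)-T$ stays bounded for a fixed step; by Remark 4, a proof would need more than conditions (14) and (15). We also determine $\mathcal N(\varepsilon)$ only up to a constant factor in the transition range where $\delta T$ is comparable to $\ln T$.
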